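# Two Rectifications are Enough for Most Seeds, Window by Window: The Number of Straight Segments in Rectified Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectified flow (RF) straightens the paths from noise to data by retraining on its own input–output pairs. Two rounds were claimed to give a straight flow in great generality, but this fails already for Gaussian mixtures. We study piecewise reflow, in which the second round is carried out separately on $T$ time windows, with a Gaussian source and exact velocities. We prove three results.

1) Take any mixture of $K$ Gaussians with covariance $\sigma^2I$ and means of diameter $D$, in any dimension. An explicit schedule with $O(\log(K/\delta)\log(2+D/\sigma))$ windows makes the second flow *exactly* straight on every window, for all but a $\delta$ fraction of the seeds. An analogous bound, in terms of doubling dimension, holds for every bounded target when the flow is stopped before time one.

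2) Suppose that $d\ge2$, $K\ge6$ and $\delta\le\min\{\delta_0,1/K\}$, with $\delta_0$ an absolute constant. Among target-independent schedules, the least number of windows that keeps the probability of crossing paths at most $\delta$ has order $1+u\log(1+D^2/(\sigma^2u))$, where $u=\log(1/\delta)$.

3) Even at a constant failure probability, such schedules need $\Omega((\log K)^{1/5})$ windows when the dimension and the diameter are large enough.

## 1 Introduction

Flow-based generative models turn a noise sample, or *seed*, into a data sample by solving an ordinary differential equation (ODE). Their cost is the number of velocity evaluations, and straight trajectories need very few. Rectified flow (Liu et al., 2023) pursues straightness in rounds. The first round, 1-RF, learns a flow from independent pairs of noise and data. The second round, 2-RF, learns from the pairs that the first flow produces.

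Roy et al. (2024) stated that 2-RF is straight for a broad class of targets, including all Gaussian mixtures. Their argument passes from local to global invertibility, and the revised paper (Bansal et al., 2026) adds a Jacobian hypothesis. Pham et al. (2026) then found counterexamples. They also gave sharp sufficient conditions: a log-concave target with condition number below $e^{4\pi}$, or a mixture whose means lie within a bounded number of standard deviations of each other. For general multimodal targets, the available guarantees concern many rounds (Liu et al., 2023; Chambolle & Hertrich, 2026).

Roy et al. (2024) also measure straightness on subintervals of time, and they relate this to PeRFlow (Yan et al., 2024), which performs the second round on each window separately. This suggests a way to recover their claim: keep two rounds, and ask how many windows are needed. Applying the criterion of Pham et al. (2026) to each window gives order $D^2/\sigma^2$ windows for a mixture. We show that this is necessary if no seed may fail, and that discarding a small set of seeds makes the dependence on $D/\sigma$ logarithmic.

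- *Exact straightness after two rounds.* For every isotropic Gaussian mixture with a common variance, and for every bounded target with early stopping, we give a schedule on which most seeds follow exactly straight segments (Theorem 3.2). No separation, log-concavity or rectifiability assumption is needed. To our knowledge, this is the first such guarantee for these classes.

- *The optimal number of windows.* For $\delta\le\min\{\delta_0,1/K\}$, our spacing condition is also necessary, up to constants, for any schedule fixed before the target (Theorem 4.1 and Corollary 4.2). Six components in the plane already force it.

- *The effect of the number of modes.* Roy et al. (2024) observed experimentally that more modes give less straight flows. For piecewise reflow in high dimension, we prove that a power of $\log K$ is unavoidable even for typical seeds (Theorem 4.3).

Several ideas come from earlier work. Excluding crossings by bounding the rotation of the difference of two trajectories is due to Pham et al. (2026). Bounds on the score that hold with high probability appear in Gupta et al. (2024) and Chen et al. (2026). Discarding trajectories along which an integrated Lipschitz bound is large follows Crippa & De Lellis (2008). Our lower bounds use the fact that a product of three positive definite matrices can have negative eigenvalues (Ballantine, 1968), and Theorem 4.3 uses a planted form of the random energy model (Derrida, 1981).

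Section 2 defines piecewise reflow, Section 3 gives the straightness theorem, and Section 4 gives the lower bounds. All proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\phi$ for the standard Gaussian density, $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The constants $c,C$ are absolute, and $\asymp$ means equality up to absolute constant factors. A set has *doubling dimension at most $k$* if each of its balls is covered by $2^k$ of its balls of half the radius. Every subset of $\mathbb R^d$ has doubling dimension at most $3d$.

## 2 Background and Preliminaries

### 2.1 Rectified flow

Let $X_0\sim N(0,I_d)$ and $X_1\sim\rho_1$ be independent. Put $X_t=(1-t)X_0+tX_1$ and $\rho_t=\mathrm{Law}(X_t)$. The 1-RF solves

$$\dot Z_t=v_t(Z_t),\qquad v_t(x)=\mathbb E[X_1-X_0\mid X_t=x],\qquad Z_0\sim N(0,I_d).$$

It satisfies $Z_t\sim\rho_t$ (Liu et al., 2023). We run it up to a time $t_*\in(0,1]$.

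**Assumption 2.1.** *The target is $\rho_1=\nu*N(0,\sigma^2I_d)$, where $\sigma\ge0$ and the support of $\nu$ has diameter at most $D>0$. If $\sigma=0$, then $t_*<1$.*

This assumption is in force throughout. Define

$$\beta_t=\sqrt{(1-t)^2+\sigma^2t^2},\qquad r(t)=t/\beta_t,\qquad r_*=r(t_*),\qquad R=Dr_*.$$

The function $r(t)$ is increasing. For a Gaussian mixture run to $t_*=1$, we have $R=D/\sigma$. For a bounded target with $\sigma=0$, we have $R=Dt_*/(1-t_*)$.

Let $p_r$ be the density of $rY+\xi$, where $Y\sim\nu$ and $\xi\sim N(0,I_d)$ are independent. The posterior of $Y$ given $rY+\xi=z$ is

$$\pi_{r,z}(dy)\propto \exp\big(r\langle z,y\rangle-r^2\|y\|^2/2\big)\,\nu(dy).$$

Denote its mean by $m_r(z)$ and its covariance by $\Sigma_r(z)$. A standard change of variables (Appendix A.1) gives $Z_t=\beta_tz_{r(t)}$, where

$$\frac{dz_r}{dr}=m_r(z_r),\qquad z_r\sim p_r,\qquad \nabla m_r=r\Sigma_r,\qquad 0\preceq\Sigma_r\preceq \frac{D^2}{4}I_d. \tag{1}$$

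In particular, the flow consists of smooth diffeomorphisms.

### 2.2 Piecewise reflow

A *schedule* $\mathbf t$ is a partition $0=t_0<\dots<t_T=t_*$ into $T$ windows. Put $r_i=r(t_i)$. Each seed determines a polygon $\bar X_t$, the piecewise linear interpolation of $Z_{t_0},\dots,Z_{t_T}$. Let $U_t$ be its right derivative. The *piecewise 2-RF* has velocity

$$v^{(2)}_t(x)=\mathbb E[U_t\mid\bar X_t=x].$$

For $T=1$ and $t_*=1$, this is the usual 2-RF.

At every time, every point lies on some polygon (Appendix A.1). We fix a version of $v^{(2)}$ that, at every $(t,x)$, lies in the convex hull of the velocities of the polygons through $(t,x)$. The conditional expectation has this property almost surely, and on the exceptional set we use the velocity of one such polygon.

**Definition 2.2.** *The crossing probability is*

$$\mathrm{Cross}(\mathbf t,\nu)=\mathbb P\Big(\int_0^{t_*}\mathrm{tr}\,\mathrm{Cov}(U_t\mid\bar X_t)\,dt>0\Big).$$

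It vanishes exactly when the coupling on each window is straight in the sense of Liu et al. (2023) and Roy et al. (2024, Definition 2.1).

At the knots $t_i$, the position determines the polygon, so one Euler step per window with the exact velocity is always exact. However, the training loss is an integral over time and does not see these instants. Crossings make its minimum positive, and they affect any solver that evaluates the velocity inside a window.

## 3 Main Results on Straightness

The following scale measures the length of a window.

**Definition 3.1.** *For $u\ge1$, let $\chi_u(x)=u\log(1+x/u)$ and*

$$\mathrm{mesh}_u(\mathbf t)=\max_{i\in[T]}\big\{\chi_u(D^2r_i^2)-\chi_u(D^2r_{i-1}^2)\big\}.$$

The schedule defined by

$$r_i^2=\frac{u}{D^2}\Big[(1+R^2/u)^{i/T}-1\Big] \tag{2}$$

has mesh $\chi_u(R^2)/T$, the smallest possible. It is nearly uniform in the signal-to-noise ratio $r^2$ at first, and nearly geometric afterwards.

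**Theorem 3.2.** *There is an absolute constant $C_0$ such that the following holds. Let Assumption 2.1 hold, let $\delta\in(0,1)$, and suppose that one of these conditions is met:*

*(a) $\nu$ is supported on at most $K$ points, and $u=\log(64K/\delta)$;*

*(b) the support of $\nu$ has doubling dimension at most $k$, where $k\ge1$, and $u=C_0k+\log\big(\log(e+R)/\delta\big)$.*

*If $\mathrm{mesh}_u(\mathbf t)\le1/128$, then there are a finite $L$ and a set $\mathcal G$ of seeds, of probability at least $1-\delta$, such that for every seed in $\mathcal G$:*

1. *its polygon meets no other polygon at any time;*
2. *$\|v^{(2)}_t(x)-U_t\|\le L\|x-\bar X_t\|$ for all $t<t_*$ and all $x$;*
3. *the ODE $\dot x_t=v_t^{(2)}(x_t)$ started at this seed has exactly one solution, namely its polygon.*

*In particular, $\mathrm{Cross}(\mathbf t,\nu)\le\delta$. The schedule (2) meets the mesh condition with*

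$$T=\big\lceil128\,u\log(1+R^2/u)\big\rceil.$$

*Proof sketch.* Two segments can meet only if the difference of the two trajectories reverses direction within a window. We bound the speed of this rotation using the posterior at *one* of the two points. A single test along a trajectory then protects it from all others, including very unlikely ones. The test involves an exponential moment of the distance between two posterior samples. In case (a), its expectation integrated over all scales is $O(K)$, so no union bound over windows is needed. See Appendix A.2.

In case (a), the bound does not involve the dimension, the weights or the smallest separation of the means. For example, it covers the smoothed empirical distribution of any $n$ data points, with $u=\log(64n/\delta)$.

**Remark 1** (One round is not enough). *Unless $\rho_1$ is a point mass, the seeds whose 1-RF trajectory has constant velocity on a given time interval form a null set.* This is a seedwise form of an obstruction studied by Tsimpos & Marzouk (2025), and a short proof is in Appendix A.1.

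The theorem also yields a Wasserstein bound. It parallels Theorem 3.5 of Roy et al. (2024), with their term $\gamma_{2,T}/T^2$ replaced by a multiple of $\delta$. Write $\beta_{\min}=\min_{t\le t_*}\beta_t$.

**Corollary 3.3.** *Under the conditions of Theorem 3.2, the minimal training loss of the second round satisfies*

$$\mathbb E\|U_t-v_t^{(2)}(\bar X_t)\|^2\le\delta D^2/\beta_{\min}^2\qquad\text{for every }t<t_*.$$

*Consider Euler's method on any grid that contains the knots $t_i$.*

*(a) With the exact field $v^{(2)}$, the output law is within $\delta$ of $\rho_{t_*}$ in total variation.*

*(b) Suppose that at each grid time $t<t_*$, the field $\widehat v_t$ is $\widehat L$-Lipschitz and $\mathbb E\|\widehat v_t(\bar X_t)-v^{(2)}_t(\bar X_t)\|^2\le\varepsilon^2$. Then its output law $\widehat\rho$ satisfies*

$$W_2(\widehat\rho,\rho_{t_*})\le e^{\widehat L}\big(\varepsilon+D\sqrt\delta/\beta_{\min}\big).$$

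## 4 How Many Windows are Necessary

In this section the schedule is fixed first, and the target may depend on it. The schedule (2) is of this kind, since it uses only $D,\sigma,t_*$ and $u$.

### 4.1 A matching lower bound

**Theorem 4.1.** *There is an absolute constant $A\ge1$ with the following property. Let $d\ge2$ and $u\ge16A$. If $\mathrm{mesh}_u(\mathbf t)>16A$, then some $\nu$ supported on six points, with diameter at most $D$, has $\mathrm{Cross}(\mathbf t,\nu)>e^{-u}$.*

*Proof sketch.* Take three antipodal pairs of atoms at angles $0$, $\pi/3$ and $2\pi/3$. We choose their weights so that, at the origin, the pairs dominate the posterior one after another within a single window. The backward Jacobian is then close to a product of three projections, which has eigenvalue $-1/8$. The interpolation reverses orientation near the origin and must overlap itself. See Appendix A.3.

For given $d,D,\sigma,t_*$, let $T^*(K,R,\delta)$ be the least number of windows of a schedule that has $\mathrm{Cross}(\mathbf t,\nu)\le\delta$ for every $\nu$ with at most $K$ support points and diameter at most $D$.

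**Corollary 4.2.** *There is an absolute $\delta_0>0$ such that, for $d\ge2$, $K\ge6$, $0<\delta\le\min\{\delta_0,1/K\}$ and every $R>0$,*

$$T^*(K,R,\delta)\asymp1+\log\frac1\delta\cdot\log\Big(1+\frac{R^2}{\log(1/\delta)}\Big).$$

*For $d\ge2$, $K\ge6$ and $\delta=0$, at least $cR^2$ windows are needed.*

Thus the exceptional set in Theorem 3.2 cannot be removed without an exponential increase in the dependence on $\log R$.

### 4.2 Typical seeds and the number of modes

For short windows, the crossings in Theorem 4.1 involve rare seeds. With many modes, they can be made typical.

**Theorem 4.3.** *For every schedule with $T$ windows, there are a dimension $d\le e^{CT}$ and a measure $\nu$ on $\mathbb R^d$ supported on $K$ points such that*

$$\log K\le CT^5,\qquad R\le CT^{5/2},\qquad \mathrm{Cross}(\mathbf t,\nu)\ge\tfrac12.$$

*Proof sketch.* We build a second three-projection example whose atoms are vertices of a box in $\mathbb R^8$. Each coordinate is replaced by exponentially many copies, so that the largest noise coordinates reproduce the example with polynomially small probability. A product of polynomially many such blocks makes the event likely. See Appendix A.4.

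## 5 Discussion and Future Works

Two rectifications do suffice for isotropic Gaussian mixtures with a common variance and for early-stopped bounded data, provided that the second is performed on windows and a small set of seeds is discarded. For mixtures at small failure probability, Corollary 4.2 determines the number of windows up to constants.

Several questions remain open. At constant $\delta$, we locate the exponent of $\log K$ only between $1/5$ and $1$. Our lower bounds do not cover schedules tuned to the target. The first round is assumed exact throughout. Finally, our constants are large, so the results describe scaling and do not certify the very small window counts used in practice.

## References

- C. S. Ballantine. Products of positive definite matrices III. *J. Algebra*, 1968.
- V. Bansal, S. Roy, A. Rinaldo, P. Sarkar. On the convergence and straightness of rectified flow. Revised version of arXiv:2410.14949, 2026.
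- F. Bolley, C. Villani. Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Ann. Fac. Sci. Toulouse Math.*, 2005.
- A. Chambolle, J. Hertrich. Limit points of reflow with minibatch optimal transport. arXiv:2608.07042, 2026.
- F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
- G. Crippa, C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.*, 2008.
- B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.
- S. Gupta, A. Parulekar, E. Price, Z. Xun. Improved sample complexity bounds for diffusion model training. *NeurIPS*, 2024.
- X. Liu, C. Gong, Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. *ICLR*, 2023.
- T. Pham, S. Roy, A. Rinaldo, P. Sarkar. Setting things straight: on the straightness and non-straightness of two-step rectified flow. arXiv:2610.36090, 2026.
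- S. Roy, V. Bansal, P. Sarkar, A. Rinaldo. 2-Rectifications are enough for straight flows: a theoretical insight into Wasserstein convergence. arXiv:2410.14949, 2024.
- P. Tsimpos, Y. Marzouk. An Eulerian perspective on straight-line sampling. Preprint, 2025.
- H. Yan et al. PeRFlow: piecewise rectified flow as universal plug-and-play accelerator. arXiv:2405.07510, 2024.

# Appendix

## A.1 Auxiliary results

**The change of variables (1).** Write $X_1=Y+\sigma\xi'$ and $X_t=tY+\beta_t\xi$, where $\xi=((1-t)X_0+t\sigma\xi')/\beta_t$ is standard Gaussian. Gaussian regression gives $\mathbb E[\sigma\xi'-X_0\mid Y,\xi]=\dot\beta_t\xi$. Hence

$$v_t(x)=m+\frac{\dot\beta_t}{\beta_t}(x-tm),\qquad m=m_{r(t)}(x/\beta_t).$$

It follows that $\frac{d}{dt}(Z_t/\beta_t)=\dot r(t)\,m$. Differentiating the posterior gives $\nabla m_r=r\Sigma_r$. A random variable in an interval of length $D$ has variance at most $D^2/4$, which gives the last bound in (1).

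**The interpolation map.** Fix a window, and denote the values of $t,r,\beta$ at its two ends by $t_\pm,r_\pm,\beta_\pm$. Let $G:z_{r_+}\mapsto z_{r_-}$ be the backward flow. For $t=(1-\lambda)t_-+\lambda t_+$ with $0<\lambda<1$,

$$\bar X_t=(1-\lambda)\beta_-\,(G+\mu\,\mathrm{id})(z_{r_+}),\qquad \mu=\frac{\lambda\beta_+}{(1-\lambda)\beta_-}. \tag{3}$$

As $t$ runs through the window, $\mu$ runs through $(0,\infty)$. Since $m_r$ is bounded, so is $G-\mathrm{id}$. Thus $G+\mu\,\mathrm{id}$ is proper and has Brouwer degree one. In particular it is onto, and over each regular value the signs of its Jacobian determinant sum to one.

**Proof of Remark 1.** For each $t$, the acceleration $\ddot Z_t$ is a real-analytic function of the seed. If it vanishes throughout an interval for a set of seeds of positive measure, it therefore vanishes there for all seeds. Differentiating $\mathbb E\|Z_t\|^2=\mathbb E\|X_t\|^2$ twice then gives $\mathbb E\|v_t(X_t)\|^2=\mathbb E\|X_1-X_0\|^2$. So $X_1-X_0$, and hence $X_1$, is a function of $X_t$. But for $t<1$, the conditional law of $X_1$ given $X_t$ is equivalent to $\rho_1$. Thus $\rho_1$ is a point mass. ∎

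## A.2 Proofs of Section 3

Define

$$\Psi(r,z)=\iint e^{r^2\|y-y'\|^2/16}\,\pi_{r,z}(dy)\,\pi_{r,z}(dy'),\qquad \mathcal O=\int_0^{r_*}\big(\mathbb E\Psi(r,z_r)-1\big)\frac{dr}{r}.$$

### A.2.1 A Lipschitz bound from one point

The first lemma adapts the passage from a square-exponential moment to a transport inequality (see Bolley & Villani, 2005).

**Lemma A.1.** *For all $z,z'$, we have $r\|m_r(z')-m_r(z)\|\le M(r,z)\|z'-z\|$, where*

$$M(r,z)=\min\big\{D^2r^2/4,\ 64\max\{1,\log\Psi(r,z)\}\big\}.$$

*Proof.* The first bound follows from (1). For the second, let $Y,Y'$ be independent with law $\pi_{r,z}$. Put $S=r\|Y-Y'\|$ and $\kappa^2=16\max\{1,\log\Psi(r,z)\}$. Jensen's inequality gives $\mathbb Ee^{S^2/\kappa^2}\le e$, so $\mathbb ES^{2n}\le2\,n!\,\kappa^{2n}$ for $n\ge1$.

The function $\Lambda(w)=\log\mathbb Ee^{r\langle w,Y-m_r(z)\rangle}$ is convex and nonnegative. By symmetrization and $\binom{2n}{n}\ge2$,

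$$e^{\Lambda(w)}\le\mathbb E\cosh(\|w\|S)\le1+\sum_{n\ge1}\frac{2\,n!}{(2n)!}\big(\kappa^2\|w\|^2\big)^n\le e^{\kappa^2\|w\|^2}.$$

Take $w=z'-z$ and $g=\nabla\Lambda(w)=r(m_r(z')-m_r(z))$. For every $w'$, convexity gives

$$\kappa^2\|w'\|^2\ge\Lambda(w')\ge\langle g,w'\rangle-\|g\|\|w\|.$$

Choosing $w'=g/(2\kappa^2)$ yields $\|g\|\le4\kappa^2\|w\|$. ∎

### A.2.2 Integrating over all scales

**Lemma A.2.** *In case (a) of Theorem 3.2, $\mathcal O\le K/2$. In case (b), $\mathcal O\le2e^{C_1k}\log(e+R)$ for an absolute constant $C_1$.*

*Proof.* Partition the support of $\nu$ into cells $S_i$ of mass $\nu_i$, and put $f_i(z)=\int_{S_i}\phi(z-ry)\,\nu(dy)$. Draw $z\sim p_r$, and then draw $Y,Y'$ independently from $\pi_{r,z}$. We have

$$P_{ij}:=\mathbb P(Y\in S_i,\,Y'\in S_j)=\int\frac{f_if_j}{p_r}\le\int\min\{f_i,f_j\}.$$

Suppose that $S_i$ and $S_j$ lie on opposite sides of a hyperplane, each at distance at least $\Delta/2$ from it. On each side, bound the minimum by the density of the opposite cell. The Gaussian tail bound gives

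$$P_{ij}\le\tfrac12(\nu_i+\nu_j)\,e^{-r^2\Delta^2/8}. \tag{4}$$

With $\Delta=0$, (4) holds for all pairs, because $P_{ij}\le\min\{\nu_i,\nu_j\}$.

*Case (a).* Let the cells be the atoms, and take $\Delta$ to be the distance between two of them. Diagonal pairs contribute nothing to $\mathbb E\Psi-1$. Therefore

$$\mathcal O\le\sum_{i\ne j}\frac{\nu_i+\nu_j}{2}\int_0^\infty\big(e^{-x^2/16}-e^{-x^2/8}\big)\frac{dx}{x}\le(K-1)\frac{\log2}{2}.$$

*Case (b).* Put $\epsilon=\sqrt k/r$. Choose a maximal set of support points $c_i$ at mutual distances greater than $\epsilon$, and cells $S_i$ within distance $\epsilon$ of $c_i$. Write $x_{ij}=\|c_i-c_j\|/\epsilon$.

Then (4) holds with $\Delta=\epsilon(x_{ij}-2)_+$, and $r\|y-y'\|\le\sqrt k\,(x_{ij}+2)$ on $S_i\times S_j$. Since

$$\frac{(x+2)^2}{16}-\frac{(x-2)_+^2}{8}\le5-\frac{x^2}{32}\qquad(x\ge0),$$

we obtain $\mathbb E\Psi(r,z_r)\le\max_i\sum_je^{k(5-x_{ij}^2/32)}$. By doubling, at most $2^{k(n+1)}$ indices $j$ have $x_{ij}\le2^n$. Hence

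$$\mathbb E\Psi(r,z_r)\le e^{5k}\Big(2+\sum_{n\ge1}2^{n+1}e^{-4^{n-1}/32}\Big)^k=:e^{C_1k}.$$

For $r\le1/D$, we also have $\Psi-1\le D^2r^2$. Thus $\mathcal O\le\frac12+e^{C_1k}(\log R)_+$. ∎

### A.2.3 Proof of Theorem 3.2

Let $\mathcal G$ be the set of seeds whose trajectory satisfies

$$\int_0^{r_*}\big(\log\Psi(r,z_r)-u\big)_+\frac{dr}{r}\le\frac1{128}.$$

We have $(\log\Psi-u)_+\le(e^{-u}\Psi-1)_+\le e^{-u}(\Psi-1)$. Markov's inequality and Lemma A.2, with $C_0=C_1+6$, give

$$\mathbb P(\mathcal G^c)\le128\,e^{-u}\mathcal O\le\delta.$$

Put $x=D^2r^2$. Considering the cases $x\le u$ and $x>u$ shows that

$$M(r,z)\le64\min\{x,u\}+64\big(\log\Psi(r,z)-u\big)_+.$$

Moreover,

$$r\frac{d}{dr}\chi_u(D^2r^2)=\frac{2ux}{u+x}\ge\min\{x,u\}.$$

So, for every seed in $\mathcal G$ and every window,

$$\int_{r_-}^{r_+}M(r,z_r)\frac{dr}{r}\le64\,\mathrm{mesh}_u(\mathbf t)+\frac12\le1. \tag{5}$$

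Now let $z'_r$ be the trajectory of *any* other seed, and put $\Delta_r=z'_r-z_r\ne0$. By Lemma A.1, both $\log\|\Delta_r\|$ and the unit vector $\Delta_r/\|\Delta_r\|$ move at speed at most $M(r,z_r)/r$.

By (5), the vectors $V_\pm=\beta_\pm\Delta_{r_\pm}$ form an angle of at most $1<\pi/2$. The ratio of their lengths is at most $e\max\{\beta_+/\beta_-,\beta_-/\beta_+\}$. Throughout the window, the two polygons therefore satisfy

$$\|\bar X'_t-\bar X_t\|=\|(1-\lambda)V_-+\lambda V_+\|\ge\tfrac12\min\{\|V_-\|,\|V_+\|\}>0.$$

This proves claim 1. Since $U'_t-U_t=(V_+-V_-)/(t_+-t_-)$, it also gives

$$\|U'_t-U_t\|\le L\|\bar X'_t-\bar X_t\|,$$

where $L$ depends only on the schedule and $\sigma$. Taking convex combinations over the polygons through $(t,x)$ proves claim 2.

By claim 2, the polygon solves the ODE. Gronwall's inequality applied to $\|x_t-\bar X_t\|$ shows that it is the only absolutely continuous solution. Finally, for a seed in $\mathcal G$ the position $\bar X_t$ determines the seed, so the conditional covariance vanishes almost surely on $\mathcal G$. ∎

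### A.2.4 Proof of Corollary 3.3

On a window, $z_{r_+}=z_{r_-}+(r_+-r_-)\bar m$ for some $\bar m$ in the convex hull of the support of $\nu$. Put $\bar\beta=(1-\lambda)\beta_-+\lambda\beta_+$. Eliminating $z_{r_-}$ gives

$$U_t=\frac{\beta_+-\beta_-}{(t_+-t_-)\bar\beta}\,\bar X_t+\frac{\beta_-\beta_+(r_+-r_-)}{(t_+-t_-)\bar\beta}\,\bar m.$$

Because $\beta_t\ge1-t$,

$$\beta_-\beta_+(r_+-r_-)=\frac{t_+^2(1-t_-)^2-t_-^2(1-t_+)^2}{t_+\beta_-+t_-\beta_+}\le t_+-t_-.$$

So the velocities of polygons through the same point differ by at most $D/\beta_{\min}$. The residual $U_t-v^{(2)}_t(\bar X_t)$ obeys this bound and vanishes on $\mathcal G$. This proves the loss bound.

For (a), the Euler iterates of a seed in $\mathcal G$ stay on its polygon and end at $Z_{t_*}$.

For (b), let $e_j$ be the $L^2$ distance between the $j$th iterate and the polygon with the same seed. The polygon is linear on each step. A step of length $h_j$ therefore gives

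$$e_{j+1}\le(1+h_j\widehat L)e_j+h_j\big(\varepsilon+D\sqrt\delta/\beta_{\min}\big).$$

The claim follows from $e_0=0$ and $\sum_jh_j\le1$. ∎

## A.3 Proofs of Section 4.1

### A.3.1 Tools for detecting crossings

The next lemma plays the role of the non-straightness criterion of Pham et al. (2026).

**Lemma A.3.** *Let $G$ be the backward flow on a window, and let $\mathcal B$ be a Borel set. Suppose that $\det(\mu I+\nabla G(z))<0$ for all $z\in\mathcal B$ and all $\mu\in\mathcal I:=[1/32,1/16]$. Then $\mathrm{Cross}(\mathbf t,\nu)\ge\int_{\mathcal B}p_{r_+}$.*

*Proof.* Fix a time for which the value $\mu$ in (3) lies in $\mathcal I$. The map $F=G+\mu\,\mathrm{id}$ is a local diffeomorphism near each point of $\mathcal B$. By Sard's theorem, $F(z)$ is a regular value for almost every $z\in\mathcal B$.

The fiber over such a value is finite. Its Jacobian signs sum to one and include a negative sign, so it has at least three points. By the area formula, the conditional law of $z_{r_+}$ gives these points masses proportional to $p_{r_+}/|\det\nabla F|>0$. They have distinct velocities, because a position and a velocity determine a segment.

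Thus $\mathrm{Cov}(U_t\mid\bar X_t)\ne0$ almost surely on $\{z_{r_+}\in\mathcal B\}$. Fubini's theorem completes the proof. ∎

**Propagators.** Let $Q(\tau)$ be a piecewise continuous path of positive semidefinite matrices on an interval. Solve $J'=QJ$ with $J=I$ at the right end, and let $\mathcal P[Q]$ be the value at the left end. Backward solutions are contractions, so Duhamel's formula gives

$$\|\mathcal P[Q]-\mathcal P[\tilde Q]\|\le\int\|Q-\tilde Q\|\,d\tau. \tag{6}$$

By (1), $\nabla G=\mathcal P[r\Sigma_r(z_r)]$. In particular, the backward flow is 1-Lipschitz.

**Products.** If $\nu$ is a product of blocks, the flow acts on each block separately. The blocks of $(\bar X,U)$ are independent, and their conditional variances add. So the crossing event is the union of the independent crossing events of the blocks.

### A.3.2 Six atoms in the plane

**Proposition A.4.** *There is an absolute $A\ge1$ such that the following holds. Suppose that a window and a number $s$ satisfy $s(1-r_-^2/r_+^2)\ge A$. Then some measure $\nu$ on six points of $\mathbb R^2$, with diameter at most $\sqrt{8s}/r_+$, has $\mathrm{Cross}(\mathbf t,\nu)\ge e^{-3s}$.*

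*Proof.* Let $B\ge2$ be a large constant, and assume that $A\ge2B^5$. For $j\in[3]$, let $n_j$ be the unit vector at angle $(j-1)\pi/3$, and put $P_j=n_jn_j^\top$ and $\lambda_j=B^{-2(j-1)}$. Define

$$a=\sqrt{2s}/r_+,\qquad \tau(r)=2B^5-s(1-r^2/r_+^2).$$

The window corresponds to $\tau\in[\tau(r_-),2B^5]$, where $\tau(r_-)\le0$. Give each of the atoms $\pm a\sqrt{\lambda_j}\,n_j$ a mass proportional to $\exp(-(j-1)B-\lambda_j\tau(0))$.

By symmetry, $z_r\equiv0$ is a trajectory. Along it, the $j$th pair has posterior mass

$$\omega_j(\tau)\propto\exp\big(-(j-1)B-\lambda_j\tau\big),$$

and $r\Sigma_r(0)\,dr=\sum_j\lambda_j\omega_jP_j\,d\tau$.

Put $I_1=(-\infty,2B]$, $I_2=[2B,2B^3]$ and $I_3=[2B^3,2B^5]$. We check that the $j$th term acts essentially only on $I_j$.

- *After $I_j$, for $j\le2$.* We have $\omega_j\le\omega_j/\omega_{j+1}=\exp(B-(1-B^{-2})\lambda_j\tau)$. So the integral of $\lambda_j\omega_j$ over $\tau\ge2B/\lambda_j$ is at most $2e^{-B/2}$.
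- *Before $I_j$, for $j\ge2$.* Positive times contribute at most $2B\lambda_j/\lambda_{j-1}=2/B$. At negative times, $\omega_j\le\omega_j/\omega_1\le e^{\tau/2}$, so they contribute at most $2/B^2$.
- *Inside $I_j$.* When $B/2\le\lambda_j\tau\le B$, the mass $\omega_j$ is the largest of the three. These times lie in $I_j$ and in the window. So the integral $b_j$ of $\lambda_j\omega_j$ over the part of $I_j$ in the window is at least $B/6$.

By (6), $\nabla G(0)$ is within $C/B$ of $e^{-b_1P_1}e^{-b_2P_2}e^{-b_3P_3}$. Hence

$$\|\nabla G(0)-\Pi\|\le C/B,\qquad \Pi=(I-P_1)(I-P_2)(I-P_3).$$

The matrix $\Pi$ has rank one and trace $\cos^2(\pi/3)\cos(2\pi/3)=-1/8$. Thus $\det(\mu I+\Pi)=\mu(\mu-1/8)<0$ on $\mathcal I$. There is an absolute $\epsilon_0>0$ such that this sign persists for all matrices within $2\epsilon_0$ of $\Pi$. Fix $B$ with $C/B\le\epsilon_0$.

Suppose now that $\|z_{r_+}\|\le\eta$. By contraction, $\|z_r\|\le\eta$ throughout the window. A directional derivative of $\Sigma_r$ is $r$ times a third central moment, so its norm is at most $r(2a)^3$. By (6),

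$$\|\nabla G(z_{r_+})-\nabla G(0)\|\le(2ar_+)^3\eta/3=(8s)^{3/2}\eta/3.$$

This is at most $\epsilon_0$ for $\eta=cs^{-3/2}\le1$. On the unit disc, $p_{r_+}\ge(2\pi)^{-1}e^{-(\sqrt{2s}+1)^2/2}\ge ce^{-2s}$. Lemma A.3 gives

$$\mathrm{Cross}(\mathbf t,\nu)\ge cs^{-3}e^{-2s}.$$

Since $s\ge A$, this is at least $e^{-3s}$ once $A$ is large enough. ∎

### A.3.3 Proofs of Theorem 4.1 and Corollary 4.2

Put $x_i=D^2r_i^2$ and $s_i=\min\{x_i,u\}/8$. Suppose that $s_i(1-x_{i-1}/x_i)<A$ for every $i$.

If $x_i\le u$, then $\chi_u(x_i)-\chi_u(x_{i-1})\le x_i-x_{i-1}<8A$. If $x_i>u$, then $1-x_{i-1}/x_i<8A/u\le1/2$, and so

$$\chi_u(x_i)-\chi_u(x_{i-1})\le u\log(x_i/x_{i-1})\le16A.$$

This contradicts $\mathrm{mesh}_u(\mathbf t)>16A$. Hence Proposition A.4 applies to some window, with $s=s_i$. Its measure has diameter at most $\sqrt{x_i}/r_i=D$ and crossing probability at least $e^{-3u/8}>e^{-u}$. For $d>2$, take its product with a point mass. This proves Theorem 4.1.

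For the corollary, let $\delta_0=e^{-16A}$ and $u=\log(1/\delta)$. Theorem 4.1 gives $T^*\ge\max\{1,\chi_u(R^2)/(16A)\}$.

Conversely, $\log(64K/\delta)\le3u$. The function $\chi_u$ increases with $u$, and $\chi_{3u}\le3\chi_u$. So Theorem 3.2 gives $T^*\le1+384\chi_u(R^2)$.

If $\delta=0$, the lower bound holds for every large $u$, and $\chi_u(R^2)\to R^2$ as $u\to\infty$. ∎

## A.4 Proof of Theorem 4.3

**Step 1: a model flow in $\mathbb R^8$.** Let $B$ and $\Gamma$ be large constants, and set

$$n_1=(1,1,1),\qquad n_2=(1,-1,-1),\qquad n_3=(-1,1,-1).$$

For $b\in\{0,1\}^2$, put $n(0,0)=n_1$, $n(1,0)=n_2$ and $n(0,1)=n(1,1)=n_3$. For each $b$ and each sign $\varsigma\in\{\pm1\}$, define $q\in\mathbb R^8$ by

$$q_{2l-1}=\frac{1+\varsigma\, n(b)_l}{2},\qquad q_{2l}=1-q_{2l-1}\quad(l\in[3]),\qquad (q_7,q_8)=\Gamma b.$$

Let $\mathcal Q$ be the set of these eight points. Each has $q_l\in\{0,\gamma_l\}$, where $\gamma_l=1$ for $l\le6$ and $\gamma_7=\gamma_8=\Gamma$.

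Put $\Phi(w)=\log\sum_{q\in\mathcal Q}e^{\langle w,q\rangle}$. For a parameter $H>0$, define a path $w^*$ on $0\le\tau\le3B$ by

$$w^*_l=H+\tau/2\quad(l\le6),\qquad w^*_{6+j}=\theta_j/\Gamma,\qquad \theta_j-e^{-\theta_j}=\Gamma^2(\tau-jB)\quad(j=1,2).$$

Under the law proportional to $e^{\langle w^*,q\rangle}$, the variables $\varsigma,b_1,b_2$ are independent. The sign is uniform, and $\mathbb P(b_j=1)=1/(1+e^{-\theta_j})$. It follows that $\dot w^*=\nabla\Phi(w^*)$.

The Hessian $\nabla^2\Phi(w^*)$ is block diagonal. In the orthonormal vectors $(e_{2l-1}-e_{2l})/\sqrt2$, $l\in[3]$, its block is

$$\frac32\sum_{j=1}^3\mathbb P\big(n(b)=n_j\big)P_j,\qquad P_j=n_jn_j^\top/3.$$

It vanishes on the vectors $e_{2l-1}+e_{2l}$ and is diagonal on $e_7,e_8$. So the propagator on these last five directions is positive and diagonal.

As $\Gamma\to\infty$, the probability $\mathbb P(n(b)=n_j)$ tends almost everywhere to the indicator of $((j-1)B,jB)$. Let $\Gamma\to\infty$ and then $B\to\infty$. By (6), the propagator of the first block tends to $\Pi'=(I-P_1)(I-P_2)(I-P_3)$. The unit vectors $n_j/\sqrt3$ have pairwise inner products $-1/3$, which gives

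$$\det(\mu I+\Pi')=\mu\Big(\mu^2+\frac{10}{27}\mu-\frac1{27}\Big)<0\qquad(\mu\in\mathcal I).$$

We can therefore fix absolute constants $B,\Gamma$ such that $J_0=\mathcal P[\nabla^2\Phi(w^*)]$ satisfies $\det(\mu I+J_0)<0$ on $\mathcal I$. The matrix $J_0$ does not depend on $H$.

The inverse of $\mu I+(J_0\oplus I)$ is bounded uniformly in $\mu\in\mathcal I$ and in the dimension. Hence there is an absolute $\epsilon_1>0$ such that, in every dimension at least 8,

$$\|J-(J_0\oplus I)\|\le\epsilon_1\quad\Longrightarrow\quad\det(\mu I+J)<0\ \text{ for all }\mu\in\mathcal I. \tag{7}$$

**Step 2: the target.** Dilating $\nu$ rescales $r$ and leaves the flow (1) otherwise unchanged. We may thus consider a window with $r_+=1$ and $r_-=1-3B/a^2$, and put $\tau=3B-a^2(1-r)$. We will choose $H$ large, then $\eta,\epsilon\in(0,1/2)$ small, and then require $a\ge a_0$.

Put $a_l=a\gamma_l$ and $N_l=\lfloor\epsilon e^{a_l^2/2}\rfloor$. Index the coordinates by pairs $(l,j)$, with $l\in[8]$ and $j\in[N_l]$. The atoms of $\nu$ are the origin and the distinct points of the form

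$$y=a\sum_{l=1}^8q_l\,e_{l,j_l},\qquad q\in\mathcal Q,\quad j_l\in[N_l].$$

Their masses are proportional to $e^{-\|y\|^2/2}$. The nonzero atoms have total unnormalized mass at most $8\epsilon^3\le1$. Thus $\nu(\{0\})\ge1/2$ and $p_1\ge\phi/2$.

At $(r,z)$, the unnormalized posterior mass of an atom is the product, over its nonzero coordinates, of the factors

$$f_{l,j}=\exp\big(ra_lz_{l,j}-(1+r^2)a_l^2/2\big).$$

**Step 3: an event of polynomial probability.** For an endpoint $z$ at $r=1$, put $\zeta_{l,j}=\exp(a_lz_{l,j}-a_l^2)$. Let $\mathcal B$ be the set of $z$ such that every $l$ has a *marked* index $j_l$ satisfying

$$\big|a(z_{l,j_l}-a_l)-w_l^*(3B)\big|\le\eta,\qquad \sum_{j\ne j_l}\big(\zeta_{l,j}+\zeta_{l,j}^{\,r_-}\big)\le8\epsilon. \tag{8}$$

For small $\epsilon$, the first condition forces $\zeta_{l,j_l}>8\epsilon$. So the marked index is unique.

Let $z$ be standard Gaussian, and fix $l$ and $j_l$. The first condition in (8) has probability at least $c_H\,\eta\,a^{-1}e^{-a_l^2/2}$. Also,

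$$\mathbb E\,\zeta_{l,j}^{\,r}=\exp\big(-a_l^2/2+(1-r)^2a_l^2/2\big).$$

For large $a$, the sum in (8) therefore has mean at most $4\epsilon$. The second condition thus has probability at least $1/2$, and it is independent of the first. Summing over $j_l$ and multiplying over $l$ gives

$$\int_{\mathcal B}p_1\ge\frac12\int_{\mathcal B}\phi\ge c_{H,\eta,\epsilon}\,a^{-8}. \tag{9}$$

**Step 4: comparison with the model.** Follow a point of $\mathcal B$ backward through the window. All atoms have nonnegative coordinates, so each coordinate of the trajectory is nondecreasing in $r$. Since $(1+r^2)/2\ge r$,

$$f_{l,j}\le\zeta_{l,j}^{\,r}\le\zeta_{l,j}+\zeta_{l,j}^{\,r_-}.$$

For each $l$, the unmarked factors therefore sum to at most $8\epsilon$ throughout the window.

Write the marked coordinates of the trajectory as $a_l+w_l(\tau)/a$. Then $0\le\dot w_l\le\gamma_l$, so $w$ stays within an absolute distance of $w^*(3B)$. The marked factors equal

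$$f_{l,j_l}=\exp\big(r\gamma_lw_l-(1-r)^2a_l^2/2\big).$$

The unnormalized posterior masses are thus as follows.

- The eight nonzero atoms that use only marked coordinates have masses $e^{\langle w,q\rangle}(1+O_H(a^{-2}))\ge e^{3H-C}$.
- The origin has mass 1.
- All other atoms together have mass $O_H(\epsilon)$.

So the posterior is within total variation distance

$$\vartheta=Ce^{-3H}+C_H(\epsilon+a^{-2})$$

of the law proportional to $e^{\langle w,q\rangle}$ on the eight marked atoms. Every atom has norm at most $Ca$. Listing the marked coordinates first, we get

$$\|\dot w-\nabla\Phi(w)\|\le C\vartheta,\qquad \big\|a^{-2}r\Sigma_r(z_r)-\big(\nabla^2\Phi(w)\oplus0\big)\big\|\le C\vartheta.$$

The maps $\nabla\Phi$ and $\nabla^2\Phi$ are globally Lipschitz, with absolute constants. Gronwall's inequality gives $\|w-w^*\|\le C(\eta+\vartheta)$ on $[0,3B]$. Then (6) gives

$$\|\nabla G-(J_0\oplus I)\|\le C(\eta+\vartheta).$$

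Choose $H,\eta,\epsilon,a_0$, in this order, so that the right side is at most $\epsilon_1$. By (7), (9) and Lemma A.3, the crossing probability is at least $ca^{-8}$ for every $a\ge a_0$.

**Step 5: conclusion.** Among the windows that meet $(r_*/2,r_*]$, one has $r_+-r_-\ge r_*/(2T)$. For this window, $r_+>r_*/2$ and $h:=1-r_-/r_+\ge1/(2T)$.

If $h\le3B/a_0^2$, apply Steps 2–4 with $a^2=3B/h\le6BT$. The resulting block has diameter at most $Ca/r_+$, and both its dimension and its number of atoms are at most $e^{Ca^2}$. A product of $\lceil Ca^8\rceil$ such blocks has crossing probability at least $1/2$. It satisfies

$$\log K\le Ca^{10}\le CT^5,\qquad R\le Ca^5\le CT^{5/2},\qquad d\le e^{CT}.$$

If $h>3B/a_0^2$, Proposition A.4 applies with an absolute value of $s$. A product of a bounded number of its six-point measures has crossing probability at least $1/2$, with $K$, $R$ and $d$ all bounded. ∎
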